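# Estimating the Log-Loss of n-Gram Language Models Without Held-Out Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the log-loss of a learned $n$-gram model can be estimated from the $m$ examples on which it was trained. The vocabulary and the distribution are arbitrary, and no stability is assumed. We require only that the learner has bounded loss and ignores the names of the words and the order of the examples.

The task is possible for all such learners exactly when $n\le 2$. For unigrams, one explicit estimator evaluates any learner with high-probability error $\tilde O(m^{-1/3})$, and this exponent is optimal. For bigrams, every learner can be evaluated to any fixed accuracy, and the best possible failure probability is $\Theta\left(\frac{\ln\ln m}{\ln m}\right)$. For trigrams and longer models, there are learners for which no estimator is asymptotically better than a guess made without seeing the sample.

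**Keywords:** language models, logarithmic loss, Good-Turing estimators, sample amplification, minimax bounds

## 1. Introduction and Overview

A language model is judged by its log-loss on new text. The usual way to measure this loss is to withhold part of the data from training. One would prefer to train on everything, and still know how good the resulting model is.

Drukh and Mansour (2005) showed that this can be done for a family of unigram learners. For every distribution and vocabulary, the leave-one-out estimate has error $\tilde O(m^{-1/2})$. Their learners must follow the empirical frequencies on common words, and must be stable when one example is deleted.

Some such assumption is necessary for leave-one-out. Consider a learner that applies one smoothing rule when the number of distinct words is even, and another when it is odd. If most words appear once, a deletion nearly always switches the rule, and leave-one-out reports the loss of the wrong model. Yet this learner is easy to evaluate by other means. We therefore ask whether *some* estimator succeeds for every learner, and whether the answer extends beyond unigrams.

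We consider *symmetric* learners, which commute with renaming the words and ignore the order of the examples. Good-Turing smoothing, absolute discounting, and the Katz and Kneser-Ney methods are symmetric. They remain so when their parameters are tuned by any symmetric rule, however unstable.

### 1.1 Unigram Models

The loss of a symmetric unigram learner is a weighted sum of the masses $M_k$ of the words seen exactly $k$ times. Acharya et al. (2013) estimate the vector $(M_k)$ to $L_1$ distance $\tilde O(m^{-1/4})$, and prove a matching lower bound. This gives error $\tilde O(m^{-1/4})$ for the loss without stability.

We show that the correct exponent for the loss is $1/3$ (Theorems 9 and 10). The upper bound uses a smoothed Good-Turing estimator, and needs no retraining. The lower bound holds even for estimators tailored to the learner.

Our analysis passes through the "separable oracle" of empirical Bayes theory, as does that of Han et al. (2025). They prove an expected Kullback-Leibler regret of $\tilde O(m^{-2/3})$ for distribution estimation, under Poisson sampling and with logarithmic dependence on the vocabulary size. Our bound concerns the realized loss of a given learner. It holds with high probability, at a fixed sample size, and for every vocabulary.

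### 1.2 Bigram and Longer Models

Gastpar et al. (2024a,b) asked which learners have an estimable loss, and constructed learners that do not. Feldman et al. (2026a) place this question in a common framework with missing mass estimation, and give a counterexample on a domain of size $O(m^2)$. These constructions rely on the identities of the domain points. On the positive side, Feldman et al. (2026b) apply the *sample amplification* of Axelrod et al. (2020) to a domain of $d$ points. Their amplification step repeats one example and has error $\sqrt d/m$. For bigrams, this step gives no guarantee once the vocabulary has $m$ words.

Our main result settles the question for unrestricted vocabularies. Let $\delta_n(m,\varepsilon)$ be the smallest failure probability with which the loss of every symmetric $n$-gram learner, scaled to $[0,1]$, can be estimated to within $\varepsilon$. For every fixed $\varepsilon\in(0,\frac12)$, Theorems 11, 20 and 21 give

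$$\delta_2(m,\varepsilon)=\Theta\left(\frac{\ln\ln m}{\ln m}\right),\qquad \lim_{m\to\infty}\delta_n(m,\varepsilon)=1-\frac1{\lceil 1/(2\varepsilon)\rceil}\quad(n\ge3).$$

The limit is the failure probability of a blind guess. For bigrams, confidence $1-\delta$ is attainable, at a worst-case cost of $\exp(\Theta(\frac1\delta\ln\frac1\delta))$ examples.

The boundary lies at $n=2$ for the following informal reason. A learner is hard to evaluate when the sample is just short of revealing whether the learner is right, and a counterexample must keep the sample at this threshold. If words appear much fewer than $\ln m$ times, the number of distinct words fluctuates and blurs the threshold. This limits the useful vocabulary to about $m/\ln m$ words. Over such a vocabulary trigrams need never repeat. Bigrams repeat about $\ln^2m$ times, and the fluctuation of this number blurs the threshold over $\ln m$ examples.

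These are worst-case, information-theoretic statements. The bigram estimator comes from the minimax theorem, and we do not claim that it is efficient or that its dependence on $\varepsilon$ is optimal. The learners in the lower bounds are built for the purpose.

### 1.3 Model and Semantics

The vocabulary $V$ is a finite set of any size. An example is an element of $V^n$. The sample $S=(X_1,\dots,X_m)$ is drawn i.i.d. from an unknown distribution $P$ on $V^n$.

A learner outputs a distribution $q_S$ and incurs the loss $\ln\frac1{q_S(x)}$ on an example $x$. We shift and scale this loss to a function $\ell(S,x)\in[0,1]$. Errors are thus measured in units of the range of the loss, in the same way as the bound of Drukh and Mansour scales with the maximal loss. Conversely, every such $\ell$ is the log-loss of $q_S\propto e^{-\ell(S,\cdot)}$, up to a shift that is known from $S$. We therefore identify a learner with $\ell$.

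The learner is *symmetric* if $\ell$ does not depend on the order of $S$, and $\ell(\sigma S,\sigma x)=\ell(S,x)$ for every permutation $\sigma$ of $V$. We define

$$L=\sum_xP(x)\,\ell(S,x),\qquad \delta_n(m,\varepsilon)=\sup_{V,\ell}\ \inf_{\hat L}\ \sup_P\ \Pr\left(|\hat L(S)-L|>\varepsilon\right).$$

Here $\ell$ ranges over symmetric learners, and $\hat L$ may be randomized. The notation $\tilde O$ hides a fixed power of $\ln\frac m\delta$. In the proofs, $m$ is assumed to be large.

### 1.4 Paper Organization

Section 2 collects the probabilistic tools. Section 3 treats unigrams. Section 4 proves the upper bound for bigrams, and Section 5 proves the lower bounds for $n\ge2$. Proofs omitted from the text appear in Appendix A.

## 2. Concentration and Comparison Inequalities

We use the inequalities of Chernoff, Efron-Stein, Fano, Gibbs and Pinsker in their textbook forms, together with the following two known results.

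**Lemma 1** *(Hoeffding, 1963) Let $F$ be a sum of independent variables with ranges of lengths $d_i$, and let $v=\sum_id_i^2$. Then $E e^{\theta(F-EF)}\le e^{\theta^2v/8}$ for all real $\theta$, and hence $\Pr(|F-EF|>x)\le2e^{-2x^2/v}$.*

For $n=1$, let $p_w$ be the probability of the word $w$, and $c_w$ its count. Let $\Phi_k$ be the number of words with count $k$, and $M_k$ their total probability.

**Lemma 2** *(McAllester and Schapire, 2000; Drukh and Mansour, 2005, Lemmas 28 and 11) Each of the following holds with probability at least $1-\delta$.*

1. *For a given $k<m$, $\left|\frac{k+1}{m-k}\Phi_{k+1}-M_k\right|=O\left((k+\ln\frac m\delta)\sqrt{\ln(1/\delta)/m}\right)$.*
2. *Every word with $c_w>18\ln\frac{4m}\delta$ satisfies $|mp_w-c_w|\le\sqrt{6c_w\ln\frac{4m}\delta}$.*

Drukh and Mansour pay a factor of $3\sqrt m$ to treat the counts as independent. The next lemma pays this factor once for each of several classes.

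**Lemma 3** *Assign at most $m$ items to countably many classes, independently but not necessarily with the same distribution. Let $N=(N_z)$ be the class sizes, and let $N'$ have independent Poisson entries with the same means. For every vector $a$ with $d$ nonzero entries,*

$$\Pr(N=a)\le(3\sqrt m)^d\Pr(N'=a).$$

The last two lemmas describe ways of hiding an extra example in a sample. They are variants of calculations by Axelrod et al. (2020, 2022) and Feldman et al. (2026b).

**Lemma 4** *Let $\nu$ be a distribution with $\nu\le\Gamma P$ outside a set of $\nu$-mass $\alpha$. Insert an independent draw from $\nu$ at a uniformly random position among $k$ i.i.d. draws from $P$. The result is within total variation distance $\alpha+\sqrt{\Gamma/k}$ of $P^{k+1}$.*

**Lemma 5** *Let $u$ be a function of $m+1$ examples that ignores their order and takes values in $[0,\beta]$. Let $S'\sim P^{m+1}$, and let $B$ be a subset of the support of $P$. Then*

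$$E\,u(S,X_1)-E\,u(S')\le\beta P(B^c)+\left(\frac1{\sqrt m}+\frac{\sqrt{2|B|}}m\right)\sqrt{\operatorname{Var}u(S')}.$$

## 3. Unigram Log-Loss Estimation

A symmetric unigram learner has the form $\ell(S,w)=g_\Phi(c_w)$, where $\Phi=(\Phi_1,\Phi_2,\dots)$ is the *profile* of the sample. We put $g_\Phi(k)=0$ if no word has count $k$. Thus $L=\sum_kM_kg_\Phi(k)$.

Definition 6 gives the estimator. Lemma 7 shows that the probability of a word may be replaced by a fixed function of its count, and Lemma 8 shows that this function can be estimated. Theorem 9 combines the two, and Theorem 10 is the lower bound.

**Definition 6** *Let $b=C\ln\frac m\delta$, where $C$ is a large constant. Call $k$ intermediate if $b^4<k\le m^{2/3}$. For such $k$, let*

$$F_k(x)=\frac{\sin(bx/\sqrt k)}{\pi x}\,e^{-x^2/(2k)},\qquad \hat\phi_k=\sum_{l\ge1}\Phi_lF_k(l-k),$$

$$\hat\psi_k=\sum_{l\ge1}\Phi_l\left[(k+1)F_k(l-k-1)-kF_k(l-k)\right],$$

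*and let $\hat\tau_k$ minimize $|\hat\psi_k-\tau\hat\phi_k|$ over $|\tau|\le2b\sqrt k$. Put*

$$\hat M_k=\begin{cases}\frac{k+1}{m-k}\Phi_{k+1}&k\le b^4\\[2pt] \frac{k+\hat\tau_k}m\Phi_k&b^4<k\le m^{2/3}\\[2pt] \frac km\Phi_k&k>m^{2/3},\end{cases}\qquad\hat L=\sum_k\hat M_kg_\Phi(k).$$

Linear smoothing of the profile follows Acharya et al. (2013). We assume $b\le m^{1/10}$, since otherwise the constant estimate $\frac12$ meets the bound of Theorem 9.

Call a quantity *negligible* if it is at most $m^{O(1)}e^{-\Omega(b)}$, with constants independent of $C$. Let $\lambda_w=mp_w$. The counts are distributed as independent $\mathrm{Poisson}(\lambda_w)$ variables conditioned on having sum $m$, an event of probability at least $1/(3\sqrt m)$. To show that an event has negligible probability, we may therefore take the counts to be independent Poisson variables. We extend $g_\Phi$ by zero to the additional profiles.

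Let $V'=\{w:b^4/4\le\lambda_w\le4m^{2/3}\}$ and $j_w=\lfloor\sqrt{\lambda_w}\rfloor$. By Chernoff bounds, the following hold except with negligible probability. At most $2m$ words appear, every count outside $V'$ is at most $b^4/2$ or at least $2m^{2/3}$, and

$$|c_w-j_w^2|\le bj_w\qquad\text{for all }w\in V'.\tag{1}$$

(For the union bound over rare words, use $\Pr(c_w\ge l)\le\lambda_w\Pr(c_w\ge l-1)$.)

We fix such counts outside $V'$, and condition on (1). Lemmas 7 and 8 refer to this conditioned model. In it, the counts in $V'$ are still independent, and satisfy $c_w\le2\lambda_w$ and $|\lambda_w-c_w|\le2b\sqrt{c_w}$. Define

$$\phi_k=\sum_{w\in V'}\Pr(c_w=k),\qquad\psi_k=\sum_{w\in V'}(\lambda_w-k)\Pr(c_w=k),\qquad\tau_k=\frac{\psi_k}{\phi_k},$$

with $\tau_k=0$ if $\phi_k=0$. Note that $|\tau_k|\le2b\sqrt k$.

**Lemma 7** *For any rule $\Phi\mapsto g_\Phi$ with values in $[0,1]$, except with negligible probability,*

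$$\Big|\sum_{w\in V'}(\lambda_w-c_w-\tau_{c_w})\,g_\Phi(c_w)\Big|=O(b^2m^{2/3}).$$

**Proof** Round each $\lambda_w$ independently to $\tilde\lambda_w\in\{j_w^2,(j_w+1)^2\}$, with mean $\lambda_w$. By Lemma 1, applied given the counts, this changes the sum by $O(\sqrt{bm})$ except with negligible probability. We still have $|\tilde\lambda_w-c_w|\le2b\sqrt{c_w}$.

Let $s_w=\ln(\lambda_w/j_w^2)\in[0,2/j_w]$. Given the counts, draw independent Poisson variables $r_w$ with means $s_w(c_w-j_w^2+bj_w)\le4b$. Writing $j=j_w$, on the range (1) we have

$$\Pr(c_w=c,\ r_w=r)\ \propto\ \frac{s_w^r}{r!}\cdot\frac{j^{2c}}{c!}(c-j^2+bj)^r.$$

Call $z_w=(j_w,r_w,\tilde\lambda_w)$ the *class* of $w$. The factorization shows that the law of $c_w$ given its class does not otherwise depend on $w$. So the multiset $\mathcal M=\{(z_w,c_w):w\in V'\}$ can be generated by drawing the class sizes, and then drawing i.i.d. counts within each class. The rounded sum is a function of $\mathcal M$.

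Let $\mathcal M'$ be obtained by replacing each word with a $\mathrm{Poisson}(1)$ number of independent copies. It is generated in the same way, from independent Poisson class sizes with the same means.

Call a multiset *regular* if all its values of $r$ are at most $12b$ and its counts sum to at most $2m$. Then $\mathcal M$ is regular except with negligible probability. A regular multiset occupies $O(bm^{1/3})$ classes. By Lemma 3, its probability under $\mathcal M$ is at most $e^R$ times its probability under $\mathcal M'$, where $R=\Theta(b^2m^{1/3})$.

In $\mathcal M'$, the multiplicities of the pairs $(z,c)$ are independent Poisson variables. Condition on the number of points with each count, which fixes $g_\Phi$. The classes of the points are then independent. For a point with count $k$, the value $\tilde\lambda$ has mean $k+\tau_k$ and a range of length at most $4b\sqrt k$. By Lemma 1, the probability that $\mathcal M'$ is regular and its sum exceeds $x$ in absolute value is at most $2\exp(-x^2/(16b^2m))$. Taking $x=6b\sqrt{Rm}$ and multiplying by $e^R$ leaves a negligible probability. ■

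**Lemma 8** *Except with negligible probability, $\sum_{k\text{ intermediate}}\Phi_k|\hat\tau_k-\tau_k|=O(b^4m^{2/3})$.*

**Theorem 9** *For every vocabulary, distribution and symmetric unigram learner, with probability at least $1-\delta$,*

$$|\hat L-L|=\tilde O(m^{-1/3}).$$

**Proof** By Lemma 2 and a union bound, the counts $k\le b^4$ contribute $\tilde O(m^{-1/2})$ to the error. By the second part of that lemma, the counts $k>m^{2/3}$ contribute at most $\frac1m\sum_{c_w>m^{2/3}}\sqrt{bc_w}\le\sqrt b\,m^{-1/3}$. The intermediate counts contribute

$$\frac1m\sum_{w:\ c_w\text{ intermediate}}(\lambda_w-c_w-\hat\tau_{c_w})\,g_\Phi(c_w).$$

This is $O(b^4m^{-1/3})$ by Lemmas 7 and 8, where Lemma 7 is applied with $g_\Phi$ set to zero outside the intermediate range. ■

The next theorem shows that $\tilde O(m^{-c})$ is impossible for every $c>\frac13$.

**Theorem 10** *For every large $m$ there is a symmetric unigram learner such that every estimator, for some $P$, has error $\Omega(m^{-1/3}(\ln m)^{-1/6})$ with probability at least $1/(4m^2)$.*

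## 4. Bigram Log-Loss Estimation

In this section $n=2$, and we prove the following bound.

**Theorem 11** *There is an absolute constant $C$ such that, for all $m\ge3$ and $\varepsilon\in(0,\frac12)$,*

$$\delta_2(m,\varepsilon)\le\frac{C\ln\ln m}{\varepsilon^4\ln m}.$$

We put a prior on $P$, and show that one more example barely helps to predict the next one (Lemma 17). Bounding posterior uncertainty through such entropy differences goes back to Montanari (2008) and Raghavendra and Tan (2012), who average over the number of observations. We need a bound at every $m$. We obtain it by manufacturing the extra example, as Feldman et al. (2026b) do on a bounded domain. How this is done depends on the distribution. Lemmas 14 and 15 handle distributions with many repeated bigrams or many new words, and Lemma 16 handles the rest.

### 4.1 Patterns and Their Entropy

Patterns of word sequences were studied by Orlitsky et al. (2004). We apply the notion to sequences of bigrams.

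**Definition 12** *The pattern $[s]$ of a sequence $s$ of bigrams replaces each word by its rank in the order of first appearance. The type $x/s$ of a bigram $x$ replaces each of its words that occurs in $s$ by this rank. A word absent from $s$ is replaced by a star, and two different absent words receive different stars.*

We write $sx$ for concatenation. The pattern $[sx]$ carries the same information as the pair $([s],x/s)$, and a symmetric loss $\ell(S,x)$ is a function of $[Sx]$. A sequence with $N$ distinct words admits at most $(N+2)^2$ types.

Let $p_v$ be the probability that an example contains the word $v$, so that $\sum_vp_v\le2$. Two examples share a word that is absent from $t$ other examples with probability at most

$$\sum_vp_v^2(1-p_v)^t\le\frac2t.\tag{2}$$

A *prior* is a finitely supported distribution over $P$. We write $H[\cdot]$ for the entropy of a pattern under the joint law of $P$ and the examples. It is unaffected by a fixed reordering of the examples. Let $X$ be a fresh example, and put

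$$h_m=H[SX]-H[S].$$

Let $S'$ consist of $m+1$ examples. Given $P$, let $Z$ be drawn independently from some distribution $\nu_P$. For a sequence $s$ of $m+1$ bigrams, over any vocabulary, take the conditional law of $Z/S'$ given $[S']=[s]$, or the uniform law on types if this event is null. Mix it with the uniform law on types, giving the latter weight $1/m$. Define the *score* $\xi(s,z)$ of $Z$ as minus the logarithm of the resulting probability of $z/s$.

The score is a function of $[sz]$. By exchangeability, it ignores the order of $s$. Moreover,

$$0\le\xi\le\beta:=\ln\left(m(2m+4)^2\right),\qquad E\,\xi(S',Z)\le H[S'Z]-H[S']+\frac2m.\tag{3}$$

We write $\xi_0$ for the score in the case $\nu_P=P$.

**Definition 13** *Let $\eta=m^{-1/30}$, $k=\lceil\eta^{-11}\rceil$ and $t=m-k$. Let $T$ be the first $t$ examples, and $T_{-i}$ the same sequence without $X_i$. A word of $X_i$ is private if it is absent from $T_{-i}$. Let*

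$$I_{rep}=\{i\le t:X_i\text{ occurs in }T_{-i}\},\qquad I_{new}=\{i\le t:X_i\text{ has a private word}\}.$$

*For a fixed $P$, let $\mu_{rep}=E|I_{rep}|/t$ and $\mu_{new}=E|I_{new}|/t$. We consider three conditions on $P$:*

$$\text{(A) }\ \mu_{rep}\ge\eta^4;\qquad\text{(B) }\ \mu_{rep}\le2\eta^4\text{ and }\mu_{new}\ge\eta;\qquad\text{(C) }\ \mu_{new}\le2\eta.$$

Changing one example changes $|I_{rep}|$ and $|I_{new}|$ by $O(1)$. Hence both have variance $O(m)$ for each $P$.

### 4.2 Many Repeated Bigrams or Many New Words

Let $P_T$ be the law of $X/T$ given $P$ and $T$. We do not need to learn $P_T$. It suffices to name types that are not too unlikely under it.

**Lemma 14** *For each of the conditions (A) and (B), there is a rule that computes from $[T]$ a distribution $\hat\nu$ on types, such that every $P$ satisfying the condition has*

$$E\ \hat\nu\left\{y:\hat\nu(y)>16\eta^{-9}P_T(y)\right\}=O(\eta).$$

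**Proof** In both cases the rule picks $i$ uniformly from a set $I$ and outputs a type $y_i$. Its output is arbitrary if $I$ is empty. We declare some indices *bad*, and show that the others satisfy the required bound.

Under (A), take $I=I_{rep}$ and $y_i=X_i/T$. By Chebyshev's inequality, $|I|\ge\eta^4m/4$ except with probability $O(\eta)$. Let $d_i$ be the number of copies of $X_i$ in $T_{-i}$, and call $i$ bad if $P(X_i)<\eta^5d_i/m$. Given $T_{-i}$, this has probability at most $\eta^5$, since the multiplicities sum to at most $m$. The expected bad fraction of $I$ is therefore $O(\eta)$. For the other $i\in I$,

$$\hat\nu(y_i)=\frac{d_i+1}{|I|}\le\frac{2d_i}{|I|}\le8\eta^{-9}P_T(y_i).$$

Under (B), take $I=I_{new}$. Obtain $y_i$ from $X_i/T$ by replacing the private words with stars, in the manner of Good-Turing. Now $|I|\ge\eta m/4$ except with probability $O(\eta)$. If $X_i$ has a word that is not private, let $d_i$ be the number of examples in $T_{-i}$ that contain it. Otherwise let $d_i=m$. In either case $\hat\nu(y_i)\le2d_i/|I|$.

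Let $A_i$ be the set of bigrams that have the same type as $X_i$ relative to $T_{-i}$. Call $i\in I$ bad in any of the following cases.

1. $P(A_i)<\eta^2d_i/m$. Given $T_{-i}$, the values of $d_i$ for all the types with a star sum to at most $6m$. So this case has probability at most $6\eta^2$.
2. $P(X_i)>\eta^2/(2m)$. Such a bigram occurs in $T_{-i}$ with probability $\Omega(\eta^2)$. Since $\mu_{rep}\le2\eta^4$, this case has probability $O(\eta^2)$.
3. A private word $v$ of $X_i$ has $p_v>\eta^2/4$. This case has probability at most $2(1-\eta^2/4)^{t-1}$.

Again the expected bad fraction is $O(\eta)$.

The bigrams of type $y_i$ relative to $T$ are the members of $A_i$ that contain no private word of $X_i$. If $X_i$ has a word that is not private, the only member excluded is $X_i$ itself. Otherwise, if $i$ is not bad, the excluded mass is at most $\eta^2/2$. So every $i\in I$ that is not bad has $P_T(y_i)\ge\eta^2d_i/(2m)$, and hence $\hat\nu(y_i)\le16\eta^{-3}P_T(y_i)$. ■

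**Lemma 15** *If the prior is supported on (A), or is supported on (B), then $h_m-h_{m+1}=O(\eta\ln m)$.*

**Proof** Draw a type from $\hat\nu$. Form a bigram of this type relative to $T$, using symbols outside $V$ for the stars. Insert it at a uniformly random position among the last $k$ examples of $S$, and call the result $S^+$.

The pattern $[S^+]$ is computed from $[S]$ and independent coins, and distinct types $X/S$ give distinct types $X/S^+$. By Gibbs' inequality, $h_m\le E\,\xi_0(S^+,X)$.

We compare $[S^+X]$ with $[S'X]$, where $S'$ also begins with $T$. Each is the same function of $[T]$ and of the types, relative to $T$, of the $k+2$ later examples, unless two of these share a word absent from $T$. By (2), this exception has probability $O(k^2/m)=O(\eta)$.

Apply Lemma 4 to $P_T$, given $P$ and $T$. By Lemma 14, the two lists of types are at expected total variation distance $O(\eta)+\sqrt{16\eta^{-9}/k}=O(\eta)$. Therefore $E\,\xi_0(S^+,X)\le E\,\xi_0(S',X)+O(\beta\eta)$, and the lemma follows from (3). ■

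### 4.3 Few New Words

Under (C), repeating an example changes the law of the sample by $O(1/\ln m)$. This alone is not enough, because the score ranges over an interval of length $\Theta(\ln m)$. We first exchange the test example for one drawn from a flat distribution, whose score is concentrated.

**Lemma 16** *If the prior is supported on (C), then $h_m-h_{m+1}=O(1/\ln m)$.*

**Proof** Let $D=\frac14\ln\frac1\eta$ and $Q=(3m/D)^2$. Call a word *light* if $p_v\le D/m$, and *heavy* otherwise. There are at most $2m/D$ heavy words. A light word is absent from $t-1$ examples with probability at least $e^{-2D}=\eta^{1/2}$. By (C), the bigrams that contain a light word have mass at most $2\eta^{1/2}$. By Markov's inequality, $S'$ admits at most $Q$ types, except with probability $O(D\eta^{1/2})$.

Let $B$ be the set of bigrams $x$ that have only heavy words and satisfy $P(x)\ge\eta^{1/4}/m^2$. Then $|B|\le Q$ and $P(B^c)=O(\eta^{1/4})$. Call $P$ *wide* if $|B|\ge\eta^{1/4}m^2$. Let $\nu_P$ be uniform on $B$ if $P$ is wide, and let $\nu_P=P$ otherwise. In both cases $\nu_P\le\eta^{-1/2}P$. Let $Z\sim\nu_P$, and let $\xi$ be its score.

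We first use $Z$ as a training example. By Gibbs' inequality, Lemma 4 and (3),

$$H[SZX]-H[SZ]\le E\,\xi_0(SZ,X)\le h_{m+1}+O(\beta\eta).$$

Since $H[SZX]=H[SXZ]$, we can rearrange this so that $Z$ becomes the test example:

$$h_m-h_{m+1}\le\big(H[SZ]-H[S]\big)-\big(H[SXZ]-H[SX]\big)+O(\beta\eta).$$

The pattern $[SX_1]$ is a function of $[S]$, and $Z/(SX_1)=Z/S$. Using Gibbs' inequality and (3) again,

$$h_m-h_{m+1}\le E\,\xi(SX_1,Z)-E\,\xi(S',Z)+O(\beta\eta).\tag{4}$$

Next we bound the fluctuation of $\xi=\xi(S',Z)$. Under the joint law, the types of conditional probability below $e^{-x}/Q$ have total probability at most $e^{-x}$ whenever there are at most $Q$ types. Hence, for $x\ge0$,

$$\Pr(\xi>\ln2Q+x)\le e^{-x}+O(D\eta^{1/2}).$$

Now fix a wide $P$. The bigram $Z$ has a word absent from $S'$ with probability at most $\eta^{-1/2}\cdot2\eta$. The members of $B$ without such a word have distinct types, and at most $|B|e^{-x}$ types have score below $\ln|B|-x$. Hence

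$$\Pr(\xi<\ln|B|-x\mid P)\le e^{-x}+2\eta^{1/2}.$$

Let $\rho$ be the distance of $\xi$ from the interval $[\ln|B|,\ln2Q]$ if $P$ is wide, and let $\rho=0$ otherwise. Since $\rho\le\beta$, the two tail bounds give $E\rho^2=O(1)$.

Finally, apply Lemma 5 for each $P$ to $u(s)=E[\xi(s,Z)\mid P]$. If $P$ is not wide, the resulting bound is $O(\beta\eta^{1/8})$. If $P$ is wide, Jensen's inequality gives $\operatorname{Var}u(S')\le E[(\xi-\ln|B|)^2\mid P]$, and the bound is

$$O(\beta\eta^{1/4})+\frac{\sqrt{2|B|}}m\left(\ln\frac{2Q}{|B|}+\sqrt{E[\rho^2\mid P]}\right).$$

We have $\sqrt y\ln(2Q/y)=O(\sqrt Q)$ for $0<y\le Q$. Averaging over the prior, the right side of (4) is $O(\sqrt Q/m+\beta\eta^{1/8})=O(1/\ln m)$. ■

### 4.4 Combining the Cases

**Lemma 17** *For every vocabulary and every prior, $h_m-h_{m+1}=O(1/\ln m)$.*

**Proof** By averaging, there are thresholds $\theta_1\in[\eta^4,2\eta^4]$ and $\theta_2\in[\eta,2\eta]$ such that, with prior probability $1-O(\eta)$, both $|\mu_{rep}-\theta_1|$ and $|\mu_{new}-\theta_2|$ exceed $\eta^5$.

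Give $P$ the label $\kappa=A$ if $\mu_{rep}\ge\theta_1$. Otherwise let $\kappa=B$ if $\mu_{new}\ge\theta_2$, and $\kappa=C$ if not. Each $P$ satisfies the condition named by its label.

Comparing $|I_{rep}|/t$ and $|I_{new}|/t$ with the thresholds recovers $\kappa$ from $[S]$. By Chebyshev's inequality, the error probability is $O(\eta+\eta^{-10}/m)=O(\eta)$. Fano's inequality gives $H(\kappa\mid[S])=O(\eta\ln m)$. Conditioning on $\kappa$ thus lowers $h_m$ by $O(\eta\ln m)$ at most, and it cannot raise $h_{m+1}$. Lemmas 15 and 16 apply to the three conditioned priors. ■

**Theorem 11 Proof** We may assume $\varepsilon\ge(\ln m)^{-1/4}$. Fix $V$ and $\ell$. There are finitely many maps from patterns to multiples of $\varepsilon/4$ in $[0,1]$. By the minimax theorem, it suffices to find, for each prior, one such map with the required failure probability. A mixture of these maps then works for every $P$.

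Let $r=\lceil8\varepsilon^{-2}\ln\ln m\rceil$. For the analysis only, extend $S$ to a sample $S_r$ of size $m+r$, and let $X$ be one further example. Put

$$L_0=E[L\mid[S]],\qquad L_r=E[L\mid[S_r]],\qquad Y=X/S.$$

Our estimator is $L_0$, rounded down to the grid.

Both $L_0$ and $L_r$ are also conditional expectations of $\ell(S,X)$, which is a function of $[S]$ and $Y$. By Pinsker's inequality,

$$E(L_r-L_0)^2\le\tfrac12\big(h_m-H(Y\mid[S_r])\big).$$

By (2), the type $X/S_r$ can be guessed from $Y$ and $[S_r]$ with error probability at most $2r/m$. Fano's inequality gives $H(Y\mid[S_r])\ge h_{m+r}-O(r\ln m/m)$. Applying Lemma 17 at the sizes $m,\dots,m+r-1$, we get

$$E(L_r-L_0)^2=O(r/\ln m).\tag{5}$$

Let $\bar\ell=\frac1r\sum_{j=1}^r\ell(S,X_{m+j})$. By Lemma 1, $Ee^{\theta(L-\bar\ell)}\le e^{\theta^2/(8r)}$ for all $\theta$. Since $L_r-\bar\ell=E[L-\bar\ell\mid[S_r]]$, Jensen's inequality gives the same bound for $L_r-\bar\ell$. Therefore

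$$\Pr(|L_r-L|>\varepsilon/2)\le4e^{-r\varepsilon^2/8}\le\frac4{\ln m}.$$

By (5), $\Pr(|L_r-L_0|>\varepsilon/4)=O(r/(\varepsilon^2\ln m))$. Rounding costs at most $\varepsilon/4$, and the theorem follows. ■

## 5. Lower Bounds for Bigram and Longer Models

The learners in this section hold a list of candidate languages, and try to fit the sample into each of them by renaming the words. The list is just long enough for some false candidates to fit as well. The use of codes to leave a few far-apart hypotheses is due to Elder (2016) and Gastpar et al. (2024a,b). To make the learner symmetric we need the renaming to be unique, which is a form of the asymmetry of random graphs (Erdős and Rényi, 1963; Kim et al., 2002).

**Definition 18** *Fix $n\ge2$. Let $|V|=N=\left\lfloor\frac m{24(n+2)\ln m}\right\rfloor$. Let $a\ge2m$ be an integer with $\gamma=a/N^n\le\frac14$. A random codebook consists of $M$ independent uniform subsets $A_i\subset V^n$ of size $a$. Draw an index $J$ from a distribution $\pi$ and a uniform permutation $\sigma$ of $V$, and let $P$ be uniform on $\sigma A_J$.*

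*Let $G$ be the set of distinct examples in $S$, and let $R_i$ be the number of permutations $\sigma'$ with $G\subseteq\sigma'A_i$. If $R_i=1$, we call $i$ a candidate, and denote the corresponding set $\sigma'A_i$ by $B_i$.*

Renaming the words of $S$ preserves the candidates and renames the sets $B_i$. Hence the learners defined below are symmetric. Given the codebook and $S$,

$$\Pr(J=i\mid S)\ \propto\ \pi(i)R_i.\tag{6}$$

Call the codebook *separated* if $|A_i\cap\sigma'A_j|\le2\gamma a$ for all $i\ne j$ and all $\sigma'$. The Chernoff bound holds for sampling without replacement (Hoeffding, 1963), so

$$\Pr(\text{the codebook is not separated})\le M^2N!\,e^{-\gamma a/3}.\tag{7}$$

Put $z_s=N!\prod_{j=0}^{s-1}\frac{a-j}{N^n-j}$. For $m/2\le s\le m$, each factor lies in $[\gamma/2,\gamma]$, and $(\gamma/2)^m\le z_s\le e^{-m/2}$. In the next lemma, the probabilities include the choice of the codebook.

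**Lemma 19** *The sample $S$ is independent of $J$. There is a set of "rigid" samples such that $\Pr(|G|\ge m/2\text{ and }S\text{ is not rigid})\le1/m$. Given $J$ and a rigid $S$, the variables $R_i$ are independent, and with $z=z_{|G|}$,*

$$\Pr(R_J=1)\ge1-\tfrac1m,\qquad\left(1-\tfrac1m\right)z\le\Pr(R_i=1)\le z\quad(i\ne J).$$

For bigrams, $\ln z$ fluctuates by order $\ln m$. We spread the prior over all the corresponding scales, and this is the source of the factor $\ln\ln m$.

**Theorem 20** *For every fixed $\varepsilon\in(0,\frac12)$, $\delta_2(m,\varepsilon)=\Omega\left(\frac{\ln\ln m}{\ln m}\right)$.*

**Proof** Let $a=\lfloor(1-2\varepsilon)N^2/4\rfloor$, so that $1-2\gamma>2\varepsilon$. Each example coincides with another one with probability at most $m/a$. Hence the mean of $m-|G|$ is at most $m^2/a=O(\ln^2m)$, and by the Efron-Stein inequality so is its variance. It follows that there are numbers $z_*=e^{-\Theta(m)}$ and $W=\Theta(\ln m)$ such that, with probability at least $\frac12$,

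$$S\text{ is rigid}\quad\text{and}\quad|\ln(z/z_*)|\le W.\tag{8}$$

Index the codebook by the integers in $[e^{-2W}/z_*,\,e^{2W}/z_*]$, and let $\pi(i)\propto1/i$. The learner selects the smallest candidate $i^*$, and sets $\ell(S,x)=1$ for $x\notin B_{i^*}$ and $\ell(S,x)=0$ otherwise. Let $\omega$ be the posterior probability of $J=i^*$, given the codebook and $S$. If there is no candidate, let $\ell=0$ and $\omega=0$.

Condition on a sample satisfying (8). The event $4/W\le Jz\le\frac12$ has probability $(1+o(1))\frac{\ln W}{4W}$. Condition also on such a $J$. By Lemma 19, with probability at least $\frac12-o(1)$, the index $J$ is a candidate and no smaller index is.

The sum $\sum_{i\ge1/z}\mathbf 1[R_i=1]/i$ has mean at least $(1-o(1))zW$ and variance at most $2z^2$. With probability $1-o(1)$ it is at least $zW/4\ge1/J$. When both events occur, $J=i^*$, and $\omega\le\frac12$ by (6). Therefore

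$$\Pr\left(J=i^*,\ \omega\le\tfrac12\right)=\Omega\left(\frac{\ln W}W\right).\tag{9}$$

Since $\ln(M^2N!)=O(m)$ and $\gamma a=\Theta(m^2/\ln^2m)$, the bound (7) is exponentially small. So we can fix a separated codebook for which (9) holds.

For this codebook, $L=0$ if $J=i^*$, and $L\ge1-2\gamma>2\varepsilon$ if $i^*$ exists and differs from $J$. No answer is within $\varepsilon$ of $L$ in both cases. Every estimator therefore fails with probability at least

$$E\min(\omega,1-\omega)\ge E\left[\omega\,\mathbf 1[\omega\le\tfrac12]\right],$$

and the right side equals the probability in (9). ■

**Theorem 21** *For every fixed $n\ge3$ and $\varepsilon\in(0,\frac12)$, $\delta_n(m,\varepsilon)\to1-1/r$ as $m\to\infty$, where $r=\lceil1/(2\varepsilon)\rceil$.*

**Proof** For the upper bound, cover $[0,1]$ by $r$ intervals of length $2\varepsilon$, and output the midpoint of a random one.

For the lower bound, let $a=\lfloor N^n/\sqrt m\rfloor$ and $M=\lceil m^{1/4}/z_m\rceil$, and let $\pi$ be uniform. Since $m^2/a\to0$, we have $|G|=m$ with probability $1-o(1)$. By Lemma 19, with probability $1-o(1)$, the index $J$ is a candidate and the number $K$ of candidates lies in $[m^{1/4}/2,\,2m^{1/4}]$.

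Here $\ln(M^2N!)=O(m\ln m)$ and $\gamma a=\Omega(m^2/\ln^3m)$. By (7), we can fix a separated codebook for which the same event has probability $1-o(1)$.

The learner gives the $j$-th smallest candidate the value $(j\bmod r)/(r-1)$. If $x$ lies in $B_i$ for exactly one candidate $i$, then $\ell(S,x)$ is the value of $i$. Otherwise $\ell(S,x)=0$. On the event above, separation implies that $L$ is within $2\gamma K=o(1)$ of the value of $J$.

Distinct values differ by at least $1/(r-1)>2\varepsilon$, so for large $m$ an answer can succeed for only one value. By (6), all the candidates are equally likely to be $J$. The success probability is therefore at most $1/r+o(1)$. ■

Language models are also scored by the conditional log-loss of the last word given its context. Theorem 11 covers this loss directly. For the lower bounds, add $N$ unused words to the vocabulary. If exactly $N$ words appear, the learner computes $\ell$ on them. After a context $u$ of seen words, it gives a seen word $v$ the probability $e^{-\ell(S,uv)}/(2N)$, and divides the rest equally among the unseen words. In all other cases it is uniform.

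Given $|G|\ge m/2$, some original word is missing with probability at most $N(1-1/N)^{m/2}\le1/m$. Otherwise the conditional log-loss equals $L+\ln2N$. Thus both lower bounds persist for this loss, whose range has length at most $1+\ln2$.

## Appendix A. Technical Proofs

### A.1 Concentration and Comparison Inequalities

**Lemma 3 Proof** Assume $\Pr(N=a)>0$, and let $\mu_z=EN_z$. For $x_z\ge0$, independence and $y\le e^{y-1}$ give $E\prod_zx_z^{N_z}\le\exp\sum_z\mu_z(x_z-1)$, where $0^0=1$. Take $x_z=a_z/\mu_z$ if $a_z>0$, and $x_z=0$ otherwise. By Markov's inequality,

$$\Pr(N=a)\le e^{-\sum_z\mu_z}\prod_{a_z>0}\left(\frac{e\mu_z}{a_z}\right)^{a_z}=\Pr(N'=a)\prod_{a_z>0}a_z!\left(\frac e{a_z}\right)^{a_z}.$$

By Stirling's bound, each factor of the last product is at most $e\sqrt{a_z}\le3\sqrt m$. ■

**Lemma 4 Proof** Let $\nu'$ be $\nu$ with the exceptional set removed. The corresponding part of the law has density $\frac1{k+1}\sum_i\nu'(X_i)/P(X_i)$ with respect to $P^{k+1}$. This density has mean $1-\alpha$ and variance at most $\Gamma/(k+1)$. The remaining part has mass $\alpha$. So the $L_1$ distance is at most $2\alpha+\sqrt{\Gamma/k}$. ■

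**Lemma 5 Proof** Let $K(x,y)=\mathbf 1[x=y\in B]/P(x)$, and let $\Lambda$ be the average of $K$ over all the pairs in $S'$. Since $u$ ignores order,

$$E\left[u(S,X_1)\mathbf 1[X_1\in B]\right]=E[u(S')\Lambda].$$

We have $E\Lambda=P(B)\le1$, $EK(x,X)=\mathbf 1[x\in B]$ and $EK^2=|B|$. Two pairs with one common index have covariance $P(B)(1-P(B))\le\frac14$, and disjoint pairs are independent. Thus $\operatorname{Var}\Lambda\le1/m+2|B|/m^2$. Apply the Cauchy-Schwarz inequality to the covariance of $u(S')$ and $\Lambda$, and bound $u$ by $\beta$ on the event $X_1\notin B$. ■

### A.2 Unigram Log-Loss Estimation

**Lemma 8 Proof** Fix an intermediate $k$, and let $V_k=\{w\in V':|\lambda_w-k|\le4b\sqrt k\}$. Every word outside $V_k$ has $|c_w-k|\ge b\sqrt k$. Such words contribute nothing to $\phi_k$ and $\psi_k$. Because of the Gaussian factor in $F_k$, their total contribution to $\hat\phi_k$ and $\hat\psi_k$ is negligible. If $V_k$ is empty then $\Phi_k=0$, so assume that it is not.

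Let $\omega=b/\sqrt k$, and let $\zeta$ be normal with mean $0$ and variance $1/k$. Then

$$F_k(x)=E_\zeta\ \frac1{2\pi}\int_{\zeta-\omega}^{\zeta+\omega}e^{i\theta x}\,d\theta.$$

In particular $|F_k|\le\omega$ and $|F_k'|\le\omega^2$. Except with negligible probability, the interval of integration contains $[-\omega/2,\omega/2]$ and is contained in $[-\pi,\pi]$.

Let $c$ be Poisson with mean $\lambda\ge k/2$. Its characteristic function has modulus $e^{-\lambda(1-\cos\theta)}$, which is negligible for $\omega/2\le|\theta|\le\pi$. By Fourier inversion, $EF_k(c-l)$ differs negligibly from $\Pr(c=l)$ for every integer $l$. Also,

$$(k+1)\Pr(c=k+1)-k\Pr(c=k)=(\lambda-k)\Pr(c=k).$$

Conditioning on (1) changes these expectations negligibly. Hence $\hat\phi_k$ and $\hat\psi_k$ have negligible bias.

Each word contributes $O(b^2)$ to $\hat\psi_k$ and to $b\sqrt k\,\hat\phi_k$. By Lemma 1 and a union bound, except with negligible probability, all such $k$ satisfy

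$$|\hat\psi_k-\psi_k|+2b\sqrt k\,|\hat\phi_k-\phi_k|\le\Delta_k,\qquad\Delta_k=O\left(b^3\sqrt{|V_k|}\right).$$

By the choice of $\hat\tau_k$, this gives $\phi_k|\hat\tau_k-\tau_k|\le2\Delta_k$.

Put $u(k)=\min(4b\sqrt k,\,2\Delta_k/\phi_k)$ for intermediate $k$ with $\phi_k>0$, and $u(k)=0$ otherwise. The sum in the lemma is at most $\sum_{w\in V'}u(c_w)$, whose mean is at most $2\sum_k\Delta_k$. Each word lies in $O(b\sqrt{\lambda_w})$ sets $V_k$, all with $k=\Theta(\lambda_w)$. So $\sum_k|V_k|\sqrt k=O(bm)$, and

$$\sum_k\sqrt{|V_k|}\le\Big(\sum_k|V_k|\sqrt k\Big)^{1/2}\Big(\sum_{1\le k\le m^{2/3}}k^{-1/2}\Big)^{1/2}=O(\sqrt b\,m^{2/3}).$$

Finally, $u(c_w)=O(b\sqrt{\lambda_w})$. By Lemma 1, the sum exceeds its mean by $O(b^{3/2}\sqrt m)$ at most, except with negligible probability. ■

**Theorem 10 Proof** Let $d=\lfloor c_0(m/\ln m)^{1/3}\rfloor$ and $\Delta=A/\sqrt{dm}$. We first choose a large constant $A$, and then a small constant $c_0$. Let $p^0_w\propto2d+w$ for $w=1,\dots,2d$. These probabilities are $\Theta(1/d)$, their gaps are $\Theta(1/d^2)$, and $\Delta=o(1/d^2)$.

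By the Gilbert-Varshamov bound, there is a code in $\{-1,1\}^d$ with at least $e^{d/8}$ words and minimum distance at least $d/4$. Draw $\theta$ uniformly from it. Obtain $p^\theta$ from $p^0$ by adding $\theta_i\Delta$ at the word $2i-1$ and subtracting it at the word $2i$. Distinct codewords give distributions whose Kullback-Leibler divergence and squared Hellinger distance are $\Theta(A^2d/m)$.

Let $\omega_t$ be the largest posterior probability of a codeword after $t$ draws from $p^\theta$. Then $E\omega_t$ is the success probability of the best decoder.

- For $t=\lfloor m/2\rfloor$, the Hellinger bound and a union bound give $E\omega_t\ge1-2^de^{-\Omega(A^2d)}\ge\frac{19}{20}$.
- For $t=\lceil c_1m\rceil$, with $c_1=c_1(A)$ small, Fano's inequality gives $E\omega_t\le\frac1{20}$.

So $\omega_t$ crosses $\frac13$ between these times with probability at least $\frac34$. One draw multiplies $\omega_t$ by at most $2$. Hence some fixed $t\in[c_1m,m/2]$ has $\Pr(\frac13\le\omega_t\le\frac23)\ge1/m$.

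Add a word $0$ of probability $1-t/m$, and give each other word the probability $(t/m)p^\theta_w$. Independently of $\theta$, exactly $t$ examples are nonzero with probability at least $1/(m+1)$. The expected counts of the words $1,\dots,2d$ are $O(m/d)$, with gaps $\Omega(m/d^2)$. For small $c_0$, Chernoff bounds give $c_w<c_{w+1}$ for $1\le w<2d$, with the word $0$ the most frequent, except with probability $m^{-3}$.

If all the counts differ, the learner names the words by rank and computes the most likely codeword $\hat\theta$. It puts loss $1$ on the $d$ words that $\hat\theta$ lowers, and $0$ on the rest. If two counts tie, it puts $\ell=0$. This learner is symmetric.

When the ranks are correct, $L$ equals a known function of $S$ minus $(t/m)\Delta\langle\theta,\hat\theta\rangle$. Its value for $\theta=\hat\theta$ is then separated from all its other possible values by

$$\frac tm\cdot\frac{\Delta d}2=\Omega\left(m^{-1/3}(\ln m)^{-1/6}\right).$$

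With probability at least $\frac1{m(m+1)}-m^{-3}$, the ranks are correct and the event $\theta=\hat\theta$ has posterior probability in $[\frac13,\frac23]$. On such a sample, any estimator errs by at least half the separation with conditional probability at least $\frac13$. ■

### A.3 Lower Bounds for Bigram and Longer Models

**Lemma 19 Proof** Given $J$, the set $\sigma A_J$ is uniform and independent of the other sets. Hence $S$ is independent of $J$, and given $|G|=s$, the set $G$ is a uniform $s$-subset of $V^n$. Given $J$ and $S$, the set $\sigma A_J$ is uniform among the $a$-sets that contain $G$, and the other sets remain independent and uniform.

Call $S$ rigid if

$$\sum_{\sigma'\ne\mathrm{id}}\gamma^{|\sigma'G\setminus G|}\le\frac1m.\tag{10}$$

A uniform $a$-set conditioned to contain $G$ contains $\sigma'G$ with probability at most $\gamma^{|\sigma'G\setminus G|}$. So for a rigid sample, given that one renaming fits, it is the only one with probability at least $1-1/m$. This proves the bound for $R_J$. For $i\ne J$, each renaming fits with probability $z/N!$, and summing over the renamings proves both bounds for $R_i$.

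It remains to show that (10) is likely when $s\ge m/2$. First let $G$ contain each point independently with probability $\rho=s/N^n$. Suppose that $\sigma'$ moves $j$ words. Taking alternate words along its cycles gives a set $U$ with $|U|\ge j/3$ and $U\cap\sigma'U=\emptyset$. The pairs $\{x,\sigma'x\}$, for $x\in U\times V^{n-1}$, are disjoint. Each adds a point to $\sigma'G\setminus G$ when $x\in G$ and $\sigma'x\notin G$, which has probability $\rho(1-\rho)$. Hence

$$E\,\gamma^{|\sigma'G\setminus G|}\le\left(1-\frac\rho4\right)^{jN^{n-1}/3}\le e^{-js/(12N)}\le m^{-j(n+2)}.$$

At most $m^j$ permutations move $j$ words. Since $s$ is a mode of $|G|$, conditioning on $|G|=s$ costs a factor of at most $N^n+1\le m^n$. The conditional expectation of the sum in (10) is therefore at most

$$m^n\sum_{j\ge2}m^{-j(n+1)}\le2m^{-n-2},$$

and Markov's inequality finishes the proof. ■
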